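# The FITS³ algorithm for non-Lipschitz group sparse optimization: convergence on the full range of extrapolation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FITS³ algorithm of Zhao, Dong, Zhao and Wu minimizes a least-squares term plus a concave non-Lipschitz penalty on the $\ell_p$ norms of groups. Its convergence theorem keeps the extrapolation parameters away from $1$, which excludes those of FISTA. We remove this restriction. Under the Kurdyka–Łojasiewicz property, with no condition on the exponent, the exact iteration converges to a stationary point for every sequence of extrapolation parameters in $[0,1]$ and every step size below $4/(3\|A\|^2)$. This holds for every matrix $A$ if $1<p<\infty$, and for $A$ in general position if $p=1$. For $p=1$ and arbitrary $A$, the fitted data and the group norms converge, although the iterates may not. We also find the sharp parameter bounds for the inexact iteration. For $p\ge4$ the iterates can converge along a path of infinite length, so the usual sufficient decrease argument cannot apply. We replace it by a descent estimate over windows of iterations.

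## 1. Introduction

This paper concerns the group sparse model
$$
\min_{x\in\mathbb R^n}\Big\{\mathcal E(x):=\frac12\|Ax-b\|^2+\alpha\sum_{g\in\mathcal G}\psi(\|x_g\|_p)\Big\}.\tag{1.1}
$$
Here $0\ne A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\alpha>0$, $1\le p<\infty$, and $\mathcal G$ is a partition of $\{1,\dots,n\}$. The function $\psi$ is concave and has infinite slope at $0$. The choice $\psi(t)=t^q$ with $0<q<1$ gives the $\ell_{p,q}$ model, a non-convex alternative to the group lasso [23].

Algorithms for the $\ell_{p,q}$ model include a proximal gradient method [11], a support shrinking method with an inner loop [20], and reweighted least squares with thresholding [8]. For (1.1), Zhao, Dong, Zhao and Wu [24] introduced the fast iterative thresholding and support-and-scale shrinking algorithm (FITS³). It has a step size $1/\beta$, extrapolation parameters $t_k\ge0$, and a relative tolerance $\varepsilon\in[0,1)$ for its subproblems.

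Put $L=\|A^\top A\|$ and $\hat t=\sup_kt_k$. Under a Kurdyka–Łojasiewicz (KŁ) assumption, the main theorem of [24] gives convergence with finite length to a stationary point if
$$
\beta>L\quad\text{and}\quad\hat t<\bar t,\tag{1.2}
$$
where $\bar t\le1$ is the positive root of $Lt^2+(\beta-L)t=\beta(1-\varepsilon)$. The FISTA parameters [2] tend to $1$ and violate (1.2). In the experiments of [24] they are frozen after 300 steps.

The restriction $\hat t<1$ also appears in the closest related results, on the extrapolated proximal DC algorithm [13, 19] and extrapolated reweighted $\ell_1$ algorithms [18, 22]. It persists in recent work on inertial block methods [21]. It supplies the sufficient decrease needed by the abstract convergence theorems of [1, 14]. For convex problems, convergence of the iterates with the original Nesterov parameters was proved only recently [5, 12]. For non-convex second order equations, the results of [6, 9] allow degenerate or vanishing damping, but tie it to the Łojasiewicz exponent.

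We prove convergence under the conditions
$$
\hat t\le1-\frac\varepsilon2,\qquad(2+2\hat t-\varepsilon)\beta>(1+2\hat t)L.\tag{1.3}
$$
For $\varepsilon=0$ and $\beta>3L/4$ they admit every sequence $\{t_k\}\subset[0,1]$. Theorem 4.7 contains the theorem of [24], and its conclusions under (1.3) are as follows.

- For $1<p<\infty$, the iterates converge for every $A$.
- For $p=1$, they converge for every $A$ outside a proper algebraic subset.
- For $p=1$, $\varepsilon=0$ and every $A$, the vectors $Ax^k$ and the group norms converge.

Examples show that neither bound in (1.3) can be improved and that the exceptional matrices for $p=1$ really occur.

The main difficulty is the endpoint $\hat t=1-\varepsilon/2$. There the Lyapunov function dissipates changes in the velocity, in $Ax^k$ and in the group norms, but it does not directly dissipate the speed. For $1<p\le2$, and for groups of size one, this still gives sufficient decrease. For $p>2$ and $p=1$ it need not, because the norm has directions of zero curvature. In these cases we prove that, while the velocity stays near a value of size $\delta$, the mean dissipation is at least $c\delta^\gamma$. The exponent is $\gamma=4-4/p$ for $p>2$ and $\gamma=3$ for $p=1$. We then show that any $\gamma<4$ suffices, whatever the desingularizing function.

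Section 2 collects preliminaries and Section 3 recalls the algorithm. Section 4 proves the main theorem and convergence rates. Section 5 gives the examples.

## 2. Notation and preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_G^2=\langle Gx,x\rangle$. The group support of $x$ is $\mathcal S(x)=\{g\in\mathcal G:x_g\ne0\}$. A sequence $\{u^k\}$ has *finite length* if $\sum_k\|u^{k+1}-u^k\|<\infty$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data and on the sequence under study, but not on the iteration index.

**Assumption 2.1.** The function $\psi:[0,\infty)\to[0,\infty)$ satisfies:

(i) it is continuous, concave, coercive and $C^2$ on $(0,\infty)$, and $\psi(0)=0$;

(ii) $\psi'(0+)=+\infty$;

(iii) $\psi''<0$ on $(0,\infty)$.

This is assumed throughout. By (i), $\psi'>0$. In [24], $\psi''$ is assumed increasing and its inverse is used. Strict monotonicity of $\psi''$ and concavity imply (iii). See also Remark 4.8.

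The limiting subdifferential of $\mathcal E$ is [24, Section 2]
$$
\partial\mathcal E(x)=\big\{\nu:\ \nu_g\in A_g^\top(Ax-b)+\alpha\psi'(\|x_g\|_p)\,\partial\|\cdot\|_p(x_g)\ \text{ for all }g\in\mathcal S(x)\big\}.\tag{2.1}
$$
A point $x$ is stationary if $0\in\partial\mathcal E(x)$.

A *desingularizing function* is a continuous concave function $\varphi$ on some $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$. We call $\mathcal E$ a *KŁ function* if every $\bar x$ admits such a $\varphi$ for which, with $\zeta=\mathcal E(\bar x)$,
$$
\varphi'(\mathcal E(x)-\zeta)\operatorname{dist}(0,\partial\mathcal E(x))\ge1\tag{2.2}
$$
whenever $x$ is near $\bar x$ and $\zeta<\mathcal E(x)<\zeta+\eta$. If $\varphi(s)=Cs^{1-\theta}$ works, then $\theta\in[0,1)$ is a *KŁ exponent* at $\bar x$. For $\psi(t)=t^q$ and $\psi(t)=\log(1+t^q)$, the function $\mathcal E$ is definable in the o-minimal structure $\mathbb R_{\exp}$ and hence is a KŁ function [3].

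**Lemma 2.2** ([4, Lemma 6]). *If $\mathcal E$ is a KŁ function and equals $\zeta$ on a compact set $\Omega$, then (2.2) holds with a single $\varphi$ for all $x$ in a neighborhood of $\Omega$ with $\zeta<\mathcal E(x)<\zeta+\eta$.*

**Lemma 2.3** (Hoffman [10]). *For matrices $E,F$ there is $C$ such that, whenever $P=\{y:Ey=u,\ Fy\le r\}$ is nonempty,*
$$\operatorname{dist}(x,P)\le C\big(\|Ex-u\|+\|(Fx-r)_+\|\big)\quad\text{for all }x.$$
*The constant does not depend on $u$ or $r$.*

Let $\mathcal M(s)=|s|^{p/2}\operatorname{sgn}s$. Applied to each coordinate, this is the Mazur map, a homeomorphism of $\mathbb R^n$. The next inequalities are classical.

**Lemma 2.4.** *For $p>1$ and $(s,t)\ne(0,0)$,*
$$|s|^p-|t|^p-p|t|^{p-1}\operatorname{sgn}(t)(s-t)\ge c(|s|+|t|)^{p-2}(s-t)^2.$$
*For $p\ge2$,*
$$c|s-t|^p\le|\mathcal M(s)-\mathcal M(t)|^2\le C(|s|+|t|)^{p-2}(s-t)^2.$$

*Proof.* By homogeneity assume $|s|+|t|=1$. Off the diagonal, all the expressions are continuous and positive. Near $s=t=\pm\frac12$ the inequalities follow from Taylor's formula. ∎

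For $s\in\{-1,0,1\}^n$, define the linear map
$$
\Lambda_sh=\big(Ah,\ (\langle s_g,h_g\rangle)_{g\in\mathcal S(s)}\big)\quad\text{on}\quad\{h\in\mathbb R^n:\ h_i=0\text{ whenever }s_i=0\}.
$$
We say that $A$ is *in general position* if every $\Lambda_s$ is injective or surjective. This plays the role of the general position condition in the uniqueness theory of the lasso [17].

The functionals $\langle s_g,\cdot\rangle$, $g\in\mathcal S(s)$, are linearly independent. Hence, for each $s$, some choice of $A$ gives $\Lambda_s$ full rank, and general position fails only on a proper algebraic subset of $\mathbb R^{m\times n}$. The condition is preserved under left multiplication by invertible matrices. It therefore holds almost surely for Gaussian matrices, with or without orthonormalization of the rows. If all groups have size one, it holds for every $A$.

## 3. Algorithm

We recall FITS³ from [24], without its stopping rule.

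**Algorithm 1.** Choose $\beta>0$, $\tau\ge0$, $t_k\ge0$ and $x^0$, and put $\tilde x^{-1}=x^0$. For $k=0,1,\dots$:

1. Set $\tilde x^k_g=x^k_g$ if $\|x_g^k\|_p\ge\tau$, and $\tilde x_g^k=0$ otherwise. Let $\tilde{\mathcal S}^k=\mathcal S(\tilde x^k)$.
2. Set $z_g^k=\tilde x_g^k+t_k(\tilde x_g^k-\tilde x_g^{k-1})$ for $g\in\tilde{\mathcal S}^k$, and $z_g^k=0$ otherwise.
3. Among the vectors supported on $\tilde{\mathcal S}^k$, let $x^{k+1}$ minimize
$$\mathcal J^k(x)=\langle A^\top(Az^k-b),x\rangle+\frac\beta2\|x-z^k\|^2+\alpha\sum_{g\in\tilde{\mathcal S}^k}\psi'(\|\tilde x_g^k\|_p)\|x_g\|_p.$$

Step 3 may be inexact. Regarding $\mathcal J^k$ as a function of the coordinates in $\tilde{\mathcal S}^k$, we require only that some $\lambda^{k+1}$ satisfy
$$
\lambda^{k+1}\in\partial\mathcal J^k(x^{k+1}),\qquad\|\lambda^{k+1}\|\le a\|x^{k+1}-\tilde x^k\|,\qquad a:=\frac{\beta\varepsilon}2,\tag{3.1}
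$$
where $\varepsilon\in[0,1)$ is fixed. The groupwise condition used in [24] implies (3.1). For $p=1,2$, Step 3 is a soft thresholding and one can take $\varepsilon=0$.

**Remark 3.1.** The hypotheses of [24] imply ours. If $\beta>L$, then
$$\beta\bar t^2\le L\bar t^2+(\beta-L)\bar t=\beta(1-\varepsilon).$$
So (1.2) gives $\hat t<\sqrt{1-\varepsilon}\le1-\varepsilon/2$. The second condition in (1.3) holds whenever $\beta\ge L$. Finally, [24] assumes that $\mathcal E(x)+\frac{\beta(1-\varepsilon)}2\|x-u\|^2$ is a KŁ function of $(x,u)$. Its KŁ inequality at points with $u=x$ is (2.2).

## 4. Convergence analysis

Throughout this section, (1.3) holds and $\{x^k\}$ is generated by Algorithm 1 subject to (3.1).

As observed in [24], $\tilde{\mathcal S}^{k+1}\subseteq\mathcal S(x^{k+1})\subseteq\tilde{\mathcal S}^k$. Hence there are $K$ and $\mathcal S$ such that $\tilde x^k=x^k$ and $\mathcal S(x^k)=\mathcal S$ for $k\ge K-1$. If $\mathcal S=\emptyset$, the sequence ends at the stationary point $0$ and all our conclusions hold. We therefore assume $\mathcal S\ne\emptyset$, take $k\ge K$, and identify vectors with their restrictions to $\mathcal S$. Put
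$$
B=A_{\mathcal S},\qquad Q=B^\top B,\qquad N=\beta I-Q,\qquad f(x)=\tfrac12\|Bx-b\|^2,
$$
$$
d^k=x^k-x^{k-1},\qquad r_g^k=\|x_g^k\|_p,\qquad w_g^k=\alpha\psi'(r_g^k).
$$
By (3.1) there are $\xi_g^{k+1}\in\partial\|\cdot\|_p(x_g^{k+1})$ such that $v^{k+1}=(w_g^k\xi_g^{k+1})_{g\in\mathcal S}$ satisfies
$$
\begin{aligned}
\lambda^{k+1}&=\nabla f(z^k)+\beta(d^{k+1}-t_kd^k)+v^{k+1}\\
&=\nabla f(x^{k+1})+N(d^{k+1}-t_kd^k)+v^{k+1}.
\end{aligned}\tag{4.1}
$$
Our Lyapunov sequence and its dissipation are
$$
H_k=\mathcal E(x^k)+\tfrac12\|d^k\|_G^2,\qquad D_k=H_k-H_{k+1},\qquad\text{where }G=(\beta-a)I-\tfrac12Q.
$$
We also write
$$\mu_k=1-\tfrac\varepsilon2-t_k\ge0,\qquad\Delta_g^k=r_g^k-\langle\xi_g^{k+1},x_g^k\rangle\ge0.$$

In the first lemma we keep the remainders that come from the curvature of $\psi$ and of the norm, as is customary in DC programming [15].

**Lemma 4.1.** *The matrix $G$ is positive definite, $\{H_k\}$ is nonincreasing, and $\{x^k\}$ is bounded. There are constants with $0<\underline c\le r_g^k\le\bar c$ for all $g\in\mathcal S$. Moreover,*
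$$
\begin{aligned}
CD_k\ge{}&\mu_k\big(\|d^k\|^2+\|d^{k+1}\|^2\big)+\|d^{k+1}-d^k\|^2+\|Bd^{k+1}\|^2\\
&+\|r^{k+1}-r^k\|^2+\|\lambda^{k+1}-ad^{k+1}\|^2+\sum_{g\in\mathcal S}\Delta_g^k.
\end{aligned}\tag{4.2}
$$

*Proof.* Write $d=d^k$ and $d^+=d^{k+1}$. Since $\langle\xi_g^{k+1},x_g^{k+1}\rangle=r_g^{k+1}$,
$$
\begin{aligned}
R_k&:=\alpha\sum_g\big[\psi(r_g^k)-\psi(r_g^{k+1})\big]+\langle v^{k+1},d^+\rangle\\
&=\alpha\sum_g\big[\psi(r_g^k)+\psi'(r_g^k)(r_g^{k+1}-r_g^k)-\psi(r_g^{k+1})\big]+\sum_gw_g^k\Delta_g^k\ \ge0.
\end{aligned}
$$
By (3.1), the number $I_k=a\|d^+\|^2-\langle\lambda^{k+1},d^+\rangle$ is nonnegative, and $\|\lambda^{k+1}-ad^+\|^2\le2aI_k$. We also have
$$f(x^k)-f(x^{k+1})=-\langle\nabla f(x^{k+1}),d^+\rangle+\tfrac12\|d^+\|_Q^2.$$
Using (4.1) and $G=N+\frac12Q-aI$, we obtain the identity
$$
D_k=\Gamma_k+R_k+I_k,\qquad\Gamma_k=\tfrac12\|d^+\|_G^2+\tfrac12\|d\|_G^2-t_k\langle Nd,d^+\rangle.\tag{4.3}
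$$

Let $\mu=1-\varepsilon/2-\hat t\ge0$ and $G_\pm=G\pm\hat tN$. Then
$$
G_+=\beta\big(1-\tfrac\varepsilon2+\hat t\big)I-\big(\tfrac12+\hat t\big)Q,\qquad G_-=\mu N+\tfrac{1-\varepsilon}2Q.
$$
By (1.3), $G_+\succ0$. Consider an eigenspace of $Q$ with eigenvalue $\omega$. If $\omega>\beta$, then $G_-\succeq G_+\succ0$ on it. If $\omega\le\beta$, then $G_-$ acts on it as $\mu(\beta-\omega)+\frac{1-\varepsilon}2\omega$, which is positive unless $\mu=\omega=0$. Hence $G_-\succeq c(\mu I+Q)$ and $G=\frac12(G_++G_-)\succ0$.

Write $t_k=\sigma\hat t$ with $\sigma\in[0,1]$. Expanding the squares gives
$$
\Gamma_k=\frac{1-\sigma}2\big(\|d^+\|_G^2+\|d\|_G^2\big)+\frac\sigma4\|d^+-d\|_{G_+}^2+\frac\sigma4\|d^++d\|_{G_-}^2.
$$
Put $Y=\|d^+-d\|^2+\|Bd^+\|^2+\mu(\|d\|^2+\|d^+\|^2)$. The last two terms sum to at least $c\sigma Y$. The first is at least $c(1-\sigma)(Y+\|d\|^2+\|d^+\|^2)$. Since $\mu_k\le\mu+1-\sigma$, the first line of the right side of (4.2) is at most $C\Gamma_k$.

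In particular $D_k\ge0$. So $\mathcal E(x^k)\le H_K$, and $\{x^k\}$ is bounded by coercivity. By (4.1), $\{v^{k+1}\}$ is bounded. As $x_g^{k+1}\ne0$, the vector $\xi_g^{k+1}$ has dual norm $1$, so $w_g^k$ is bounded. Assumption 2.1(ii) now gives $r_g^k\ge\underline c>0$.

On $[\underline c,\bar c]$, both $\psi'$ and $-\psi''$ have positive minima. Thus $R_k\ge c\|r^{k+1}-r^k\|^2+c\sum_g\Delta_g^k$, which completes (4.2). ∎

Let $\zeta=\lim_kH_k$ and $h_k=H_k-\zeta$. Let $\Omega$ be the set of cluster points of $\{x^k\}$.

**Lemma 4.2.**

(i) *Both $\|\nabla f(x^{k+1})+v^{k+1}\|$ and $\operatorname{dist}(0,\partial\mathcal E(x^{k+1}))$ are at most $C\sqrt{D_k}$.*

(ii) *We have $d^k\to0$. Every point of $\Omega$ is stationary and has value $\zeta$.*

(iii) *If $p=1$, then $x_i^kx_i^l\ge0$ for all $i$, all large $k$, and $|l-k|\le2$.*

*Proof.* (i) By (4.1),
$$
\nabla f(x^{k+1})+v^{k+1}=(\lambda^{k+1}-ad^{k+1})-\beta\big[\mu_kd^{k+1}+t_k(d^{k+1}-d^k)\big]+Q(d^{k+1}-t_kd^k).
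$$
The last term equals $(1-t_k)Qd^{k+1}+t_kQ(d^{k+1}-d^k)$. Since $\mu_k^2\le\mu_k$, (4.2) bounds every term by $C\sqrt{D_k}$. Replace $w_g^k$ by $w_g^{k+1}$ in $v^{k+1}$ and extend the left side by zero. By (2.1) this produces an element of $\partial\mathcal E(x^{k+1})$, and the change has norm at most $C\|r^{k+1}-r^k\|\le C\sqrt{D_k}$.

(ii) Since $D_k\to0$, we have $d^{k+1}-d^k\to0$. For each fixed $T$, therefore, $x^{k+T}-x^k=Td^k+o(1)$. Boundedness gives $\limsup_k\|d^k\|\le C/T$, so $d^k\to0$ and $\mathcal E(x^k)\to\zeta$. The rest follows from (i), the continuity of $\mathcal E$, and the closedness of the graph of $\partial\mathcal E$.

(iii) By (i) and (ii), $v^{k+1}-v^k\to0$. If $i\in g$ and $x_i^k\ne0$, then $v_i^k=w_g^{k-1}\operatorname{sgn}x_i^k$, and $w_g^{k-1}\ge\alpha\psi'(\bar c)>0$. So for large $k$, opposite signs cannot occur within two steps. ∎

We now state the substitute for sufficient decrease. We say that $(\mathrm W_\gamma)$ holds if there is $c>0$ such that every large $k$ admits an integer $T\ge1$ with
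$$
\sum_{j=k}^{k+T-1}D_j\ \ge\ c\,T\max_{k\le j<k+T}\|d^j\|^\gamma.\tag{$\mathrm W_\gamma$}
$$
No uniform bound on $T$ is required. Windows of iterations have been used in the KŁ analysis of stochastic methods; see [16] and its references. There they are fixed by the step sizes, whereas ours are determined by the velocity. We begin with the cases in which $T=1$ is enough.

**Lemma 4.3.**

(i) *Suppose that $\hat t<1-\varepsilon/2$, or that $1<p\le2$, or that $p=1$ and $A$ is in general position. Then $\|d^k\|^2\le CD_k$ for large $k$. In particular, $(\mathrm W_2)$ holds.*

(ii) *If $p>2$, then $\|\mathcal M(x^{k+1})-\mathcal M(x^k)\|^2\le CD_k$.*

*Proof.* By (4.2), it suffices in (i) to show that $\|d^{k+1}\|^2\le CD_k$. If $\hat t<1-\varepsilon/2$, this is immediate because $\inf_k\mu_k>0$.

Let $p>1$. The gradient of $\|\cdot\|_p^p$ at $x_g^{k+1}$ is $p(r_g^{k+1})^{p-1}\xi_g^{k+1}$. Sum the first inequality of Lemma 2.4 over $i\in g$, with $s=x_i^k$ and $t=x_i^{k+1}$, omitting the indices where both vanish. This gives
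$$
\begin{aligned}
c\sum_{i\in g}\big(|x_i^k|+|x_i^{k+1}|\big)^{p-2}|d_i^{k+1}|^2\le{}&\big[(r_g^k)^p-(r_g^{k+1})^p-p(r_g^{k+1})^{p-1}(r_g^k-r_g^{k+1})\big]\\
&+p(r_g^{k+1})^{p-1}\Delta_g^k.
\end{aligned}
$$
The right side is at most $C|r_g^{k+1}-r_g^k|^2+C\Delta_g^k\le CD_k$. For $p\le2$, the coefficients on the left are at least $(2\bar c)^{p-2}$, which proves (i). For $p>2$, Lemma 2.4 gives (ii).

Finally let $p=1$ and $s^k=\operatorname{sgn}(x^k+x^{k+1})$. By Lemma 4.2(iii), for large $k$ the vector $d^{k+1}$ lies in the domain of $\Lambda_{s^k}$, and
$$\Lambda_{s^k}d^{k+1}=(Bd^{k+1},\,r^{k+1}-r^k).$$
By (4.2), it remains to show that $\Lambda_s$ is injective for each $s$ occurring infinitely often in $\{s^k\}$.

Take a subsequence on which $s^k=s$ and $x^k\to\bar x$, and put $\bar w_g=\alpha\psi'(\|\bar x_g\|_1)>0$ for $g\in\mathcal S$. If $i\in g$ and $s_i\ne0$, then $v_i^k=s_iw_g^{k-1}$ or $v_i^{k+1}=s_iw_g^k$. Passing to the limit with Lemma 4.2 gives
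$$(A^\top(A\bar x-b))_i+s_i\bar w_g=0.$$
Thus the nonzero vector $(A\bar x-b,\bar w)$ is orthogonal to the range of $\Lambda_s$. So $\Lambda_s$ is not surjective, and by general position it is injective. ∎

For the remaining cases we choose the window as follows. If $d^k=0$, then $T=1$ satisfies $(\mathrm W_\gamma)$. Otherwise put
$$
\delta=\|d^k\|,\qquad T=\min\{l\ge1:\ \|d^{k+l}-d^k\|>\delta/2\},\qquad W=\sum_{j=k}^{k+T-1}D_j.
$$
For $l<T$ we have $\|x^{k+l}-x^k\|\ge l\delta/2$. Hence $T$ is finite, and
$$
(T-1)\delta\le2\|x^{k+T-1}-x^k\|,\qquad\tfrac12\delta\le\|d^j\|\le\tfrac32\delta\quad(k\le j<k+T).\tag{4.4}
$$
To prove $(\mathrm W_\gamma)$ it is therefore enough to show that $W\ge cT\delta^\gamma$.

**Lemma 4.4.** *If $p>2$, then $(\mathrm W_\gamma)$ holds with $\gamma=4-4/p$.*

*Proof.* By the definition of $T$, (4.2) and the Cauchy–Schwarz inequality,
$$\delta^2\le4\|d^{k+T}-d^k\|^2\le CTW.$$
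By (4.4), Lemma 2.4 and Lemma 4.3(ii),
$$((T-1)\delta)^p\le C\|\mathcal M(x^{k+T-1})-\mathcal M(x^k)\|^2\le CTW.$$
Since $\delta$ is bounded, $\delta^p\le C\delta^2$, and so $(T\delta)^p\le CTW$. Take the geometric mean of this bound and the first one, with weights $2/p$ and $1-2/p$. The result is $T^2\delta^{4-4/p}\le CTW$. ∎

For $p=1$ there is no curvature to use. The bounds $\delta^2\le CTW$ and $T\delta\le C$ give only $\gamma=4$, which will not suffice. The next lemma improves this by showing that the velocity cannot turn gradually: a turn dissipates a fixed fraction of $\delta^2$.

**Lemma 4.5.** *If $p=1$ and $\varepsilon=0$, then $(\mathrm W_3)$ holds for every $A$.*

*Proof.* By (4.4), $T\delta\le C$. It therefore suffices to prove $W\ge c\delta^2$ for large $k$.

*Step 1: growth of the speed.* We claim that
$$
\|d^{j+1}\|^2\le t_j^2\|d^j\|^2+CD_j.\tag{4.5}
$$
Let $e=d^{j+1}-t_jd^j$ and
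$$P_j=\{y:\ By=Bx^{j+1},\ \|y_g\|_1\le r_g^{j+1}\text{ for all }g\in\mathcal S\}.$$
Since $\lambda^{j+1}=0$ and $\nabla f(z^j)$ lies in the range of $B^\top$, (4.1) gives, for $y\in P_j$,
$$\beta\langle e,x^{j+1}-y\rangle=\langle v^{j+1},y-x^{j+1}\rangle\le\sum_gw_g^j\big(\|y_g\|_1-r_g^{j+1}\big)\le0.$$
The nonempty polytopes $P_j$ are described by linear systems with the same matrices. By Lemma 2.3 and (4.2), some $y\in P_j$ satisfies $\|y-x^j\|\le C\sqrt{D_j}$. Hence $\langle e,d^{j+1}\rangle\le\langle e,y-x^j\rangle\le C\|e\|\sqrt{D_j}$, and
$$\|d^{j+1}\|^2-t_j^2\|d^j\|^2=2\langle e,d^{j+1}\rangle-\|e\|^2\le CD_j.$$

*Step 2: fast and slow coordinates.* Let $\kappa\in(0,1)$ be a small number, to be fixed at the end. The constants $C$ below do not depend on $\kappa$. Suppose, for a contradiction, that $W\le\kappa^{2n+2}\delta^2$.

One of the $n+1$ intervals $(\kappa^{l+1},\kappa^l]$, $0\le l\le n$, contains none of the numbers $|d_i^k|/\delta$. Call its right endpoint $\rho$, and put $J=\{i:|d_i^k|>\rho\delta\}$. Then
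$$
|d_i^k|\le\kappa\rho\delta\quad(i\notin J),\qquad\sqrt W\le\kappa\rho\delta.\tag{4.6}
$$
Let $k'$ be the first index after $k$ with $\|d^{k'}-d^k\|>\rho\delta/2$. Since $\rho\le1$, we have $k'\le k+T$. By (4.2) and (4.6),
$$
\|d^{j+1}-d^j\|\le C\kappa\rho\delta\qquad(k\le j<k').\tag{4.7}
$$
For small $\kappa$ it follows that $k'\ge k+2$, and that $\|d^j-d^k\|<\rho\delta$ for $k\le j\le k'$.

Consequently, for $i\in J$ the numbers $x_i^{k-1},x_i^k,\dots,x_i^{k'}$ are strictly monotone. By Lemma 4.2(iii), no interior term of this list vanishes, since its two neighbors would have opposite signs. For the same reason consecutive terms cannot have opposite signs. So $s_i=\operatorname{sgn}x_i^j$ is nonzero and constant for $k\le j\le k'-1$.

Put $s_i=0$ for $i\notin J$. Let $\Pi$ be the orthogonal projection onto $\ker\Lambda_s$, and let $\Pi^\perp=I-\Pi$.

*Step 3: the initial velocity is close to $\ker\Lambda_s$.* Let $u$ agree with $d^{k+1}$ on $J$ and vanish elsewhere. By (4.6) and (4.7), $\|d^{k+1}-u\|\le C\kappa\rho\delta$. The signs on $J$ agree at times $k$ and $k+1$, so
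$$r_g^{k+1}-r_g^k=\langle s_g,u_g\rangle+\sum_{i\in g\setminus J}\big(|x_i^{k+1}|-|x_i^k|\big).$$
With (4.2) this gives
$$\|\Lambda_su\|\le C\sqrt{D_k}+C\|d^{k+1}-u\|\le C\kappa\rho\delta.$$
There are only finitely many maps $\Lambda_s$, so $\|\Pi^\perp u\|\le C\|\Lambda_su\|$ with a uniform constant. Using (4.7) once more, we get
$$
\|\Pi^\perp d^k\|\le C\kappa\rho\delta.\tag{4.8}
$$

*Step 4: the velocity stays close to its initial value.* Let $k\le j\le k'-2$. For $i\in J\cap g$ we have $v_i^{j+1}=w_g^js_i$. Hence both $v^{j+1}$ and $\nabla f(z^j)$ are orthogonal to $\ker\Lambda_s$, and (4.1) gives
$$\Pi d^{j+1}=t_j\Pi d^j.$$
Subtracting the squared norms of the two sides from (4.5) yields $\|\Pi^\perp d^{j+1}\|^2\le\|\Pi^\perp d^j\|^2+CD_j$. By (4.6) and (4.8), it follows that $\|\Pi^\perp d^{k'-1}\|\le C\kappa\rho\delta$.

For the other component, (4.2) with $\mu_j=1-t_j$ and (4.4) give
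$$\|\Pi(d^{j+1}-d^j)\|\le(1-t_j)\|d^j\|\le CD_j/\delta.$$
So $\|\Pi(d^{k'-1}-d^k)\|\le CW/\delta\le C\kappa\rho\delta$.

These two estimates, together with (4.7) and (4.8), give $\|d^{k'}-d^k\|\le C\kappa\rho\delta$. For a sufficiently small $\kappa$, independent of $k$, this contradicts the definition of $k'$. Hence $W>\kappa^{2n+2}\delta^2$. ∎

We now combine $(\mathrm W_\gamma)$ with the KŁ inequality.

**Lemma 4.6.** *Let $\mathcal E$ be a KŁ function, and let $\varphi$ be given by Lemma 2.2 for $\Omega$. Suppose that $(\mathrm W_\gamma)$ holds with $2\le\gamma<4$. Then there is $C_0$ such that, for large $k$,*
$$
\sum_{j\ge k}\sqrt{D_j}\le\Phi(h_k),\qquad\Phi(s):=C_0\big(\varphi(s/3)+s^{1-\gamma/4}\big).
$$

*Proof.* If some $h_k$ vanishes, then $D_j=0$ for all $j\ge k$. So assume $h_k>0$ for all $k$, and take $k$ large, with $h_k\le1$. By (4.2),
$$
h_k=\mathcal E(x^{k+1})-\zeta+\tfrac12\|d^{k+1}\|_G^2+D_k\le\big[\mathcal E(x^{k+1})-\zeta\big]+C\|d^k\|^2+CD_k.
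$$
One of the three terms on the right is at least $h_k/3$.

- If it is the first, then (2.2), the concavity of $\varphi$ and Lemma 4.2(i) give $1\le C\varphi'(h_k/3)\sqrt{D_k}$. Take $T=1$.
- If it is the second, take $T$ from $(\mathrm W_\gamma)$. Then $(h_k-h_{k+T})/T\ge ch_k^{\gamma/2}$.
- If it is the third, then $D_k\ge ch_k\ge ch_k^{\gamma/2}$. Take $T=1$.

For a large fixed $C_0$, all three cases give
$$
\Phi'(h_k)\sqrt{(h_k-h_{k+T})/T}\ \ge1.\tag{4.9}
$$
The Cauchy–Schwarz inequality, (4.9) and the concavity of $\Phi$ now yield
$$
\sum_{j=k}^{k+T-1}\sqrt{D_j}\le\sqrt{T(h_k-h_{k+T})}\le\Phi'(h_k)(h_k-h_{k+T})\le\Phi(h_k)-\Phi(h_{k+T}).
$$
Repeat the construction from $k+T$ and sum over the consecutive windows. ∎

We can now prove the main result.

**Theorem 4.7.** *Assume that $\mathcal E$ is a KŁ function, that $\varepsilon\in[0,1)$, and that $t_k\ge0$ and $\hat t=\sup_kt_k$ satisfy*
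$$\hat t\le1-\varepsilon/2,\qquad(2+2\hat t-\varepsilon)\beta>(1+2\hat t)\|A^\top A\|.$$
*Let $\{x^k\}$ be generated by FITS³, subject to (3.1), from any $x^0$.*

(i) *Suppose that $\hat t<1-\varepsilon/2$, or that $1<p\le2$, or that $p=1$ and $A$ is in general position. Then $\{x^k\}$ has finite length and converges to a stationary point of $\mathcal E$.*

(ii) *If $2<p<\infty$, then $\{x^k\}$ converges to a stationary point of $\mathcal E$, and $\{\mathcal M(x^k)\}$ has finite length.*

(iii) *If $p=1$, $\varepsilon=0$ and $A$ is arbitrary, then $\operatorname{dist}(x^k,P)\to0$ for a convex polytope $P$ of stationary points on which $Ax$ and all the norms $\|x_g\|_1$ are constant.*

*In all three cases, $\{Ax^k\}$ and each sequence $\{\|x_g^k\|_p\}$ have finite length.*

*Proof.* By Lemmas 4.3, 4.4 and 4.5, $(\mathrm W_\gamma)$ holds in the three cases with $\gamma=2$, $4-4/p$ and $3$, respectively. Lemma 4.6 gives $\sum_k\sqrt{D_k}<\infty$, and the last assertion follows from (4.2).

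In cases (i) and (ii), Lemma 4.3 shows that $\{x^k\}$, respectively $\{\mathcal M(x^k)\}$, has finite length. Since $\mathcal M$ is a homeomorphism, $\{x^k\}$ converges in both cases. The limit is stationary by Lemma 4.2(ii).

In case (iii), let $u^*=\lim Ax^k$ and $r_g^*=\lim\|x_g^k\|_1$, and put
$$P=\{y\in\mathbb R^n:\ Ay=u^*,\ \|y_g\|_1\le r_g^*\text{ for all }g\in\mathcal G\}.$$
Then $\Omega\subseteq P$, so $\operatorname{dist}(x^k,P)\to0$. Fix $\bar x\in\Omega$. By stationarity, for $g\in\mathcal S$ we have $A_g^\top(b-u^*)=\bar w_g\xi_g$, where $\bar w_g=\alpha\psi'(r_g^*)>0$ and $\xi_g\in\partial\|\cdot\|_1(\bar x_g)$. Every $y\in P$ is supported on $\mathcal S$, and
$$
0=\langle b-u^*,A(y-\bar x)\rangle=\sum_{g\in\mathcal S}\bar w_g\big(\langle\xi_g,y_g\rangle-r_g^*\big).
$$
Since $\langle\xi_g,y_g\rangle\le\|y_g\|_1\le r_g^*$, both inequalities are equalities for each $g\in\mathcal S$. Thus $\|y_g\|_1=r_g^*$ and $\xi_g\in\partial\|\cdot\|_1(y_g)$. By (2.1), $y$ is stationary. ∎

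**Remark 4.8.** Assumption 2.1(iii) was used only to bound $\|r^{k+1}-r^k\|^2$ in (4.2). When $\hat t<1-\varepsilon/2$, that bound follows from $\|d^{k+1}\|^2\le CD_k$ instead. By Remark 3.1, the first alternative in Theorem 4.7(i) therefore contains the theorem of [24], even if "increasing" is read there in the weak sense.

**Corollary 4.9.** *In case (i) or (ii) of Theorem 4.7, let $\theta$ be a KŁ exponent of $\mathcal E$ at the limit $x^*$. Put $(\gamma,\omega)=(2,1)$ in case (i) and $(\gamma,\omega)=(4-4/p,\,2/p)$ in case (ii). Let $\vartheta=\max\{\theta,\gamma/4\}$.*

(a) *If $\vartheta=1/2$, the convergence is R-linear. If $\vartheta>1/2$, then*
$$\|x^k-x^*\|=O\big(k^{-\omega(1-\vartheta)/(2\vartheta-1)}\big).$$

(b) *If $2<p<4$ and $\theta<\frac{2p-2}{3p-4}$, then $\{x^k\}$ has finite length. This includes every $\theta\le1-1/p$.*

*Proof.* If some $h_k$ vanishes, the sequence is eventually constant. Otherwise we may take $\Phi(s)=Cs^{1-\vartheta}$ in Lemma 4.6. By Lemmas 2.4 and 4.3, $\|x^k-x^*\|\le Ch_k^{\omega(1-\vartheta)}$. The endpoints $k_0<k_1<\cdots$ of the windows in (4.9) satisfy
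$$h_{k_i}-h_{k_{i+1}}\ge c(k_{i+1}-k_i)h_{k_i}^{2\vartheta}.$$
If $\vartheta=1/2$, the windows have bounded length and $h_k$ decays geometrically. If $\chi:=2\vartheta-1>0$, then
$$c(k_{i+1}-k_i)\le\min\big\{h_{k_i}^{-\chi},\ \chi^{-1}\big(h_{k_{i+1}}^{-\chi}-h_{k_i}^{-\chi}\big)\big\}.$$
Use the first bound for window $i$ and the second for the earlier windows. This gives $k_{i+1}-k_0\le Ch_{k_i}^{-\chi}$. By monotonicity $h_k=O(k^{-1/\chi})$, which proves (a).

For (b), take $\gamma=4-4/p<3$. The hypothesis gives $\vartheta<\gamma/(2\gamma-2)$, that is, $1/\chi>\gamma-1$. Summing $(\mathrm W_\gamma)$ over consecutive windows gives $\sum_{j\ge k}\|d^j\|^\gamma\le Ch_k$. By Hölder's inequality,
$$\sum_{j=k}^{2k-1}\|d^j\|\le Ck^{(\gamma-1-1/\chi)/\gamma}.$$
The right side is summable over dyadic $k$. ∎

## 5. Examples

The following examples show that the restrictions in Theorem 4.7 belong to the algorithm and not only to the proof.

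### 5.1. The two bounds in (1.3)

Let $A=(1,0)$ and $b=\alpha=\tau=1$. Take two groups of size one, $\psi(s)=s+\sqrt s$ and $t_k\equiv t$. Then $L=1$ and $\mathcal E$ is semialgebraic. Choose the admissible errors $\lambda^{k+1}=ad^{k+1}$, and put $\beta'=\beta-a$. By (4.1), an active coordinate $x_i^{k+1}$ is obtained by soft thresholding
$$x_i^k+\big(t\beta d_i^k-\partial_if(z^k)\big)/\beta'$$
at the level $\psi'(|x_i^k|)/\beta'$, which lies in $[1/\beta',\,3/(2\beta')]$.

*Suppose that $(2+2t-\varepsilon)\beta<1+2t$.* Then $\beta'\le\beta<1$. Start from $(y_0,0)$, and put $y_k=(-1)^kx_1^k$ and $\nu=t(1-\beta)/\beta'$. While the coordinate is active,
$$y_1\ge(1/\beta'-1)y_0-C,\qquad y_{k+1}\ge(1/\beta'-1+\nu)y_k+\nu y_{k-1}-C,$$
where $C$ does not depend on $y_0$. The two coefficients are nonnegative, and our hypothesis says that their sum exceeds $1$. For large $y_0$, induction gives $y_{k+1}\ge\min\{y_k,y_{k-1}\}+1$ for $k\ge1$. The iterates are unbounded.

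*Suppose that $t>1-\varepsilon/2$, with any $\beta>0$.* Then $\rho=t\beta/\beta'>1$. Consider the recursion
$$y_{k+1}=y_k+\delta_{k+1},\qquad\delta_{k+1}=\rho\delta_k-\psi'(\max\{y_k,1\})/\beta',\qquad\delta_0=0.$$
It satisfies $\delta_k\le-k/\beta'$. For fixed $l$, the difference $y_l-y_0$ is a bounded continuous function of $y_0$, so some $y_0$ gives $y_l=1$. Started from $(0,y_0)$, the algorithm has $x_2^k=y_k$ for $k\le l$.

If $l$ is large, induction gives $d_2^{k+1}\le\rho d_2^k+3/(2\beta')\le d_2^k\le-2$ for $k\ge l$. The coordinate jumps over the interval $(-\tau,\tau)$ and tends to $-\infty$.

### 5.2. Non-convergence for $p=1$

In this example and the next there is one group of size two, and
$$\psi(s)=\sqrt s,\qquad b=5,\qquad\alpha=4,\qquad\beta=2,\qquad\tau=1,\qquad\varepsilon=0.$$
Both examples satisfy (1.3). In both, $\mathcal E(x)\ge\phi(Ax)$, where $\phi(u)=\frac12(u-5)^2+4\sqrt{|u|}$. The function $\phi$ has the unique minimizer $4$, and $\phi''(4)>0$.

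Identity (4.3), and with it $H_{k+1}\le H_k$, holds from $k=0$ for as long as the group has not been deleted. Let $x^0$ be close to a minimizer of $\mathcal E$. By induction, all $x^k$ stay close to the set of minimizers, all $d^k$ are small, and the group is never deleted.

Now let $p=1$ and $A=(1,1)$. The minimizers form the segment joining $(4,0)$ and $(0,4)$. Start from $(4+\eta,0)$ with small $\eta>0$. Let $t_k\in(0,1]$ satisfy
$$\sum_{k\ge1}t_1t_2\cdots t_k=\infty,$$
for example $t_k=1$ or $t_k=(k+1)/(k+2)$. **Then $\{x^k\}$ does not converge.**

To see this, put
$$u_k=x_1^k+x_2^k,\qquad y_k=x_1^k-x_2^k,\qquad\hat y_k=y_k+t_k(y_k-y_{k-1}),\qquad c_k=5-2/\sqrt{u_k}.$$
Since $|\hat y_k|<5$, the iterates are nonnegative, and the coordinates of $x^{k+1}$ are $\frac12(c_k\pm\hat y_k)_+$. There are two possibilities.

- If $|\hat y_k|\le c_k$, then $u_{k+1}=c_k$ and $y_{k+1}=\hat y_k$.
- Otherwise $u_{k+1}=\frac12(c_k+|\hat y_k|)$ and $y_{k+1}=u_{k+1}\operatorname{sgn}\hat y_k$.

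By induction $u_k>4$ for all $k$. Cluster points are stationary, so $u_k\to4$.

At each step, either $y_{k+1}\le\hat y_k$ or $y_{k+1}<-4$. Suppose that $y_k<y_{k-1}$ and that no later value is below $-4$. Then $y_{j+1}-y_j\le t_j(y_j-y_{j-1})$ for all $j\ge k$. This forces $y_j\to-\infty$, which is impossible. Hence every decrease is followed by a value below $-4$. By symmetry, every increase is followed by a value above $4$.

On the other hand, $\limsup_k|y_k|\le4$. So every value above $4$ is followed by a decrease, and every value below $-4$ by an increase. Since $y_0>4$, both $(4,0)$ and $(0,4)$ are cluster points.

### 5.3. Convergence with infinite length for $p\ge4$

Let $p>2$, $A=(1,0)$, $t_k\equiv1$ and $x^0=(4,\eta)$ with small $\eta\ne0$. The only stationary point near $(4,0)$ is $(4,0)$ itself, so Theorem 4.7 gives $x^k\to(4,0)$. **The sequence has finite length if and only if $p<4$.**

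Near $(4,0)$ we have $\mathcal E(x)=\phi(x_1)+O(|x_2|^p)$, $\partial_1\mathcal E(x)=\phi'(x_1)+O(|x_2|^p)$ and $|\partial_2\mathcal E(x)|\ge c|x_2|^{p-1}$. Hence
$$\mathcal E(x)-\phi(4)\le C\big(|x_1-4|^2+|x_2|^p\big),\qquad\|\nabla\mathcal E(x)\|\ge c\big(|x_1-4|+|x_2|^{p-1}\big).$$
So $1-1/p$ is a KŁ exponent, and Corollary 4.9(b) gives finite length for $p<4$.

Let $p\ge4$. Put $y_k=x_2^k$, $\delta_k=y_k-y_{k-1}$ and $V(y)=|y|^p/p$. By (4.1),
$$\delta_{k+1}-\delta_k=-c_kV'(y_{k+1}),\qquad c_k=w^k(r^{k+1})^{1-p}/\beta.$$
By Theorem 4.7, $\{c_k\}$ has finite length and a positive limit. Define
$$e_k=\delta_k^2+c_k\big(V(y_k)+V(y_{k-1})\big).$$
Then $e_k\to0$. Also $e_k>0$ for all $k$, since $y_{k+1}=y_k=0$ implies $y_{k-1}=0$. Multiplying the recursion by $\delta_{k+1}+\delta_k$ gives
$$
\begin{aligned}
e_{k+1}-e_k={}&c_k\big[V(y_{k+1})-V(y_{k-1})-V'(y_{k+1})(y_{k+1}-y_{k-1})\big]\\
&+(c_{k+1}-c_k)\big(V(y_{k+1})+V(y_k)\big).
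\end{aligned}
$$
Suppose that $e_{k+1}\le e_k$. By Taylor's formula, the absolute value of the bracket is at most
$$Ce_k^{1-2/p}\big(|\delta_k|+|\delta_{k+1}|\big)^2\le Ce_k^{3/2-2/p}\big(|\delta_k|+|\delta_{k+1}|\big).$$
Since $3/2-2/p\ge1$, we obtain
$$e_{k+1}\ge e_k\Big[1-C\big(|\delta_k|+|\delta_{k+1}|+|c_{k+1}-c_k|\big)\Big].$$
This inequality is trivial when $e_{k+1}>e_k$. If $\sum_k|\delta_k|$ were finite, $e_k$ would stay bounded away from $0$. Hence the length is infinite.

## 6. Conclusions

The convergence of FITS³ does not require the extrapolation parameters to stay away from $1$. With exact subproblems and $\beta>3L/4$, every sequence in $[0,1]$ is admissible, including that of FISTA with no freezing or restart. The iterates converge for every $p>1$, and for $p=1$ when $A$ is in general position. No restriction on the KŁ exponent is needed, so this covers all $\ell_{p,q}$ models with $p>1$ and $0<q<1$.

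Some cases are not settled here. For $p=1$ and $A$ not in general position, we do not know whether the particular FISTA parameters give convergence of the iterates, and we have not treated the endpoint $\hat t=1-\varepsilon/2$ with $\varepsilon>0$. We also leave open the case of equality in the step size bound, and finite length for $2<p<4$ beyond Corollary 4.9(b).
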